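\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\DTV}{D_{\mathrm{TV}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title[A short proof of bounds on TVD between Student and normal distributions]
{A short proof of upper and lower bounds on TVD between multivariate Student and normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this note, we give a short proof of the Ievlev--Shashkov bounds on the total
variation distance (TVD)
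\[
  \DTV(\mu_1,\mu_2)=\sup_{B\in\mathcal{B}(\R^n)}|\mu_1(B)-\mu_2(B)|
\]
between a multivariate Student distribution and a centered normal distribution.
We first write the TVD between two centered elliptical distributions exactly, in
terms of two functions of one variable. For the Student and normal
distributions these functions are monotone, and they are a Gamma and a Beta
probability of an interval. The bounds follow in every dimension, without the
threshold on $n$ or the Gamma function estimates of the original proof. We also
correct a sign and an argument in the original statement, whose lower bound is
false as printed.
\end{abstract}

\maketitle

\section{Introduction}

The total variation distance (TVD) governs the smallest possible sum of the two
error probabilities in a test between two distributions,
see~\cite[Theorem 2.2]{Tsybakov}. It is also the largest error made in the
probability of an event when one model is replaced by another, for example a
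heavy-tailed model by a normal one. In high dimension it can rarely be
evaluated in closed form, so computable bounds are needed.
\smallskip

For two normal distributions, bounds are given in~\cite{Devroye,Barabesi} and an
approximation algorithm in~\cite{Bhattacharyya}. The distance between the
Student and the normal distribution was studied on the line
in~\cite{Pinelis,Duembgen}, and for matrix variates with many degrees of freedom
in~\cite{Ouimet}. Ievlev and Shashkov~\cite[Theorem 1]{IS} treat any number of
degrees of freedom and any covariance matrix, with bounds expressed through
incomplete Gamma and Beta functions. Their proof, the only one we know of,
encloses the set where one density exceeds the other between two radial sets.
Most of the work then goes into determining the shape of these sets for
$n\geq n_0$. This takes five lemmas and two corollaries, which use inequalities
for the digamma function, for ratios of Gamma functions and for the Lambert
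function.
\smallskip

In this note, we prove their theorem (Theorem~\ref{thm:main} below) without that
analysis. We start from an exact formula for the TVD
(Proposition~\ref{prop:formula}) and make two observations.
\begin{enumerate}[(a)]
  \item The function $(1+s)^\alpha e^{-\gamma s}$ that describes the density
  ratio should be considered on $(-1,\infty)$ instead of $[0,\infty)$. There
  each nonempty superlevel set is an interval with two crossing points as
  endpoints, and distribution functions ignore its negative part. This removes
  the case analysis of~\cite[Lemma 2]{IS} and the need for a threshold
  \cite[Lemmas 3--5]{IS}.
  \item The interval needed for the upper bound cannot be empty, since otherwise
  the TVD between two different distributions would be zero. This replaces the
  estimates of~\cite[Lemma 6]{IS}.
\end{enumerate}
The second part of~\cite[Theorem 1]{IS} contains two slips, and its lower bound
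is false as printed. We prove the corrected version, which implies both printed
upper bounds; see Section~\ref{sec:comparison}. The other two theorems
of~\cite{IS}, on the Kullback--Leibler divergence and on Gamma distributions, are
separate computations and are not considered here.
\smallskip

The comparison with the extreme eigenvalues and the parametrization of the
density ratio are due to~\cite{IS}. Computing a probability along each ray and
then averaging over directions is a standard device, see, e.g.,~\cite{Das}. No
result of~\cite{IS} is used in our proofs.
\bigskip

\textbf{Brief organization of the paper.} Section~\ref{sec:formula} states the
formula for general elliptical distributions. In Section~\ref{sec:student} we
specialize it to the Student and normal distributions and compare the outcome
with~\cite{IS}. The Appendix contains the proofs of
Proposition~\ref{prop:formula} and Theorem~\ref{thm:main}.
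\bigskip

\textbf{Notation.} Three special functions appear in the statements:
\begin{itemize}
  \item $P(x;p)$: the distribution function of $\operatorname{Gamma}(p,1)$. This
  is the lower regularized incomplete Gamma function for $x\geq0$, and $0$ for
  $x<0$;
  \item $I(x;p,q)$: the distribution function of $\operatorname{Beta}(p,q)$. This
  is the regularized incomplete Beta function for $x\in[0,1]$, and $1$ for $x>1$;
  \item $W_{-1}(z)<W_0(z)$: the two real solutions $y$ of $ye^y=z$ for
  $z\in(-1/e,0)$, see~\cite{Corless}.
\end{itemize}

\section{An elementary formula for TVD between two elliptical distributions}
\label{sec:formula}

We write $\cE(g,\Sigma)$ for the distribution on $\R^n$ with density
$(\det\Sigma)^{-1/2}g(x^\top\Sigma^{-1}x)$, see~\cite{Fang}. Fix
$D=\operatorname{diag}(d_1,\dots,d_n)$ with $0<d_-\leq d_i\leq d_+$, and let
$X\sim\cE(g_1,I)$ and $Y\sim\cE(g_2,D)$. Abbreviate the TVD between their laws
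to $\DTV$, and put
\[
  R=|X|^2,\qquad Q=Y^\top D^{-1}Y,\qquad
  \rho(x)=\frac{|x|^2}{x^\top D^{-1}x}\in[d_-,d_+]\quad(x\neq0).
\]
For $\delta>0$ define
\begin{equation}\label{eq:uv}
  u(\delta)=\Prob{g_2(Q)>\sqrt{\det D}\,g_1(\delta Q)},\qquad
  v(\delta)=\Prob{g_2(R/\delta)>\sqrt{\det D}\,g_1(R)}.
\end{equation}

\begin{proposition}\label{prop:formula}
  With this notation,
  \begin{equation}\label{eq:exact}
    \DTV=\E\,u(\rho(Y))-\E\,v(\rho(X)).
  \end{equation}
  If $g_1$ and $g_2$ are nonincreasing, then $u$ and $v$ are nondecreasing, and
  therefore
  \begin{equation}\label{eq:sandwich}
    u(d_-)-v(d_+)\leq\DTV\leq u(d_+)-v(d_-).
  \end{equation}
\end{proposition}

After passing to complementary events, \eqref{eq:sandwich} is the inequality
of~\cite[Proposition 1(b)]{IS}. The identity~\eqref{eq:exact} shows that the only
loss in it is the replacement of $\rho$ by $d_\pm$.

\section{Multivariate Student t-distribution against multivariate normal distribution}
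\label{sec:student}

From now on $X$ has the Student distribution with $\nu>0$ degrees of freedom and
$Y\sim N(0,D)$. With $\alpha=(\nu+n)/2$, the generators are the decreasing
functions
\[
  g_1(t)=\frac{\Gamma(\alpha)}{\Gamma(\nu/2)(\nu\pi)^{n/2}}
  \left(1+\frac t\nu\right)^{-\alpha},
  \qquad g_2(t)=\frac{e^{-t/2}}{(2\pi)^{n/2}}.
\]
Hence
\begin{equation}\label{eq:ratio}
  g_2(q)>\sqrt{\det D}\,g_1(t)
  \iff\left(1+\frac t\nu\right)^{\alpha}e^{-q/2}>c,
  \quad\text{where}\quad
  c=\frac{\Gamma(\alpha)}{\Gamma(\nu/2)}\left(\frac2\nu\right)^{n/2}\sqrt{\det D}.
\end{equation}

\subsection{Total variation distance}

For $\gamma>0$ let
\[
  \varphi_\gamma(s)=(1+s)^\alpha e^{-\gamma s},\qquad
  J_\gamma=\{s>-1\colon\varphi_\gamma(s)>c\},\qquad
  M_\gamma=e^\gamma\left(\frac{\alpha}{\gamma e}\right)^\alpha.
\]

\begin{lemma}\label{lem:interval}
  If $c\geq M_\gamma$, then $J_\gamma$ is empty. If $c<M_\gamma$, then
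  $J_\gamma=(a_\gamma,b_\gamma)$ with $-1<a_\gamma<\alpha/\gamma-1<b_\gamma$, and
  \[
    a_\gamma=-1-\frac\alpha\gamma W_0(z),\qquad
    b_\gamma=-1-\frac\alpha\gamma W_{-1}(z),\qquad
    z=-\frac\gamma\alpha\,c^{1/\alpha}e^{-\gamma/\alpha}.
  \]
\end{lemma}

\begin{proof}
  Since $(\ln\varphi_\gamma)'(s)=\alpha/(1+s)-\gamma$, the function
  $\varphi_\gamma$ increases strictly from $0$ at $s=-1$ to $M_\gamma$ at
  $s=\alpha/\gamma-1$, and then decreases strictly to $0$. The substitution
  $y=-\gamma(1+s)/\alpha$ turns $\varphi_\gamma(s)=c$ into $ye^y=z$.
\end{proof}

As in~\cite{IS}, let $\gamma_\pm=\nu/(2d_\mp)$. Whenever $c<M_{\gamma_\pm}$, write
$a_\pm=a_{\gamma_\pm}$ and $b_\pm=b_{\gamma_\pm}$, and set
\begin{align*}
  \cP_\pm&=P\left(\frac{\nu b_\pm}{2d_\mp};\frac n2\right)
          -P\left(\frac{\nu a_\pm}{2d_\mp};\frac n2\right),\\[5pt]
  \cI_\pm&=I\left(\frac1{1+a_\pm};\frac\nu2,\frac n2\right)
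          -I\left(\frac1{1+b_\pm};\frac\nu2,\frac n2\right).
\end{align*}

\begin{theorem}\label{thm:main}
  Let $\nu>0$ and $n\geq1$ be arbitrary.
  \begin{enumerate}[1.]
    \item We always have $c<M_{\gamma_-}$ and
    \[
      \DTV\leq\cP_-.
    \]
    \item If $c<M_{\gamma_+}$, then
    \[
      \cP_+-\cI_-\leq\DTV\leq\cP_--\cI_+.
    \]
  \end{enumerate}
\end{theorem}

\begin{remark}\label{rem:equality}
  If $d_-=d_+$, then $\gamma_-=\gamma_+$. The condition of part 2 then holds by
  part 1, and both inequalities of part 2 are equalities.
\end{remark}

\subsection{Comparison with the original statement}\label{sec:comparison}

The numbers $c$, $a_\pm$ and $b_\pm$ are the same as in~\cite{IS}. The theorem is
stated there for $n\geq n_0=2k$, where $k$ is the least positive integer with
\begin{equation}\label{eq:threshold}
  \frac1k\sum_{l=0}^{k-1}\ln\left(1+\frac{2l}\nu\right)\geq-\ln d_-.
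\end{equation}
The next lemma is not needed for Theorem~\ref{thm:main}. It shows that in this
range $P$ and $I$ are evaluated only within their classical domains, so that our
conventions for them play no role.

\begin{lemma}\label{lem:threshold}
  If $n\geq n_0$, then $a_\pm\geq0$ whenever it is defined.
\end{lemma}

\begin{proof}
  The function $H(t)=\ln\Gamma(\nu/2+t)-\ln\Gamma(\nu/2)-t\ln\gamma_+$ is convex,
  and $H(0)=0$. Condition~\eqref{eq:threshold} says that
  \[
    e^{H(k)}=\prod_{l=0}^{k-1}\frac{\nu/2+l}{\gamma_+}\geq1.
  \]
  Using $\det D\geq d_-^n$ and then convexity, we get
  $\ln c\geq H(n/2)\geq\frac n{2k}H(k)\geq0$. Thus $0\notin J_{\gamma_\pm}$. The
  largest factor in the product is at least $1$, so
  $\alpha>\gamma_+\geq\gamma_-$. The interval $(a_\pm,b_\pm)$ therefore contains
  the positive point $\alpha/\gamma_\pm-1$ but not $0$.
\end{proof}

Part 1 of~\cite[Theorem 1]{IS} is our part 1 under the extra assumptions
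$n\geq n_0$ and $c\geq M_{\gamma_+}$. Part 2 assumes $n\geq n_0$ and
$c<M_{\gamma_+}$, and is printed as
\begin{equation}\label{eq:printed}
  \cP_++\widetilde\cI_-\leq\DTV\leq\cP_-+\widetilde\cI_+,\qquad
  \widetilde\cI_\pm=I\left(\frac1{1+\nu a_\pm^2};\frac\nu2,\frac n2\right)
  -I\left(\frac1{1+\nu b_\pm^2};\frac\nu2,\frac n2\right).
\end{equation}
(In~\cite{IS} the conditions on $c$ are required for all dimensions from some
point on; we need them only in the dimension at hand.) By
Lemma~\ref{lem:threshold} we have $\widetilde\cI_\pm>0$, so the upper bound
in~\eqref{eq:printed} follows from our part 1. The lower bound
in~\eqref{eq:printed} fails for $d_-=d_+=1$, every $\nu>0$ and every
$n\geq n_0=2$. Indeed, Remark~\ref{rem:equality} then gives
$\DTV=\cP_+-\cI_-<\cP_++\widetilde\cI_-$.
\smallskip

The discrepancy has two sources in~\cite[Section 5.4]{IS}. The Student integral
is subtracted in the proof but added in the statement. It is also taken over
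$r\in(\nu a_\pm,\nu b_\pm)$ instead of $r^2\in(\nu a_\pm,\nu b_\pm)$. Correcting
these two points gives exactly our part 2.

\begin{remark}
  Correcting only the sign is not enough. Take $\nu=n=2$ and $d_\pm=1$. Then
  $c=1$ and $\varphi_{\gamma_\pm}(s)=(1+s)^2e^{-s}$, so $a_\pm=0$ and $b_\pm=b$,
  where $e^b=(1+b)^2$. We have $b>2$ because $e^2<9$. Since $P(x;1)=1-e^{-x}$ and
  $I(x;1,1)=x$,
  \[
    \DTV=\frac b{(1+b)^2}>0,\qquad\text{whereas}\qquad
    \cP_--\widetilde\cI_+=\frac1{1+2b^2}-\frac1{(1+b)^2}<0.
  \]
  Numerically, $\DTV\approx0.20$, while the lower bound in~\eqref{eq:printed} is
  about $1.85$.
\end{remark}

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:formula}}

Let $f_1$ and $f_2$ be the densities of $X$ and $Y$. The supremum defining the
TVD is attained on the set
\[
  B=\{f_2>f_1\}
  =\left\{x\colon g_2(x^\top D^{-1}x)>\sqrt{\det D}\,g_1(|x|^2)\right\}.
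\]
Since $|Y|^2=\rho(Y)Q$ and $X^\top D^{-1}X=R/\rho(X)$, this gives
\begin{align*}
  \DTV&=\Prob{Y\in B}-\Prob{X\in B}\\
  &=\Prob{g_2(Q)>\sqrt{\det D}\,g_1(\rho(Y)Q)}
   -\Prob{g_2(R/\rho(X))>\sqrt{\det D}\,g_1(R)}.
\end{align*}
The vectors $X$ and $D^{-1/2}Y$ have radial densities, so the length of each is
independent of its direction. As $\rho$ is invariant under scaling, $\rho(X)$ is
independent of $R$ and $\rho(Y)$ is independent of $Q$. Conditioning on $\rho(Y)$
and on $\rho(X)$ yields~\eqref{eq:exact}.

If $g_1$ and $g_2$ are nonincreasing, both events in~\eqref{eq:uv} grow with
$\delta$. Then~\eqref{eq:sandwich} follows from $d_-\leq\rho\leq d_+$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\gamma=\nu/(2\delta)$, so that $\delta=d_\mp$ corresponds to
$\gamma=\gamma_\pm$. Applying~\eqref{eq:ratio} with $(t,q)=(\delta Q,Q)$ and with
$(t,q)=(R,R/\delta)$, we obtain
\[
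  u(\delta)=\Prob{\frac Q{2\gamma}\in J_\gamma},\qquad
  v(\delta)=\Prob{\frac R\nu\in J_\gamma}.
\]
Here $Q\sim\chi^2_n$, that is, $Q/2\sim\operatorname{Gamma}(n/2,1)$. Moreover, $X$
has the law of $Z\sqrt{\nu/V}$ with independent $Z\sim N(0,I)$ and
$V\sim\chi^2_\nu$, so
\[
  \frac1{1+R/\nu}\overset{d}{=}\frac V{V+|Z|^2}
  \sim\operatorname{Beta}\left(\frac\nu2,\frac n2\right).
\]
Lemma~\ref{lem:interval} now gives
\begin{equation}\label{eq:values}
  u(d_\mp)=\cP_\pm\quad\text{and}\quad v(d_\mp)=\cI_\pm
  \qquad\text{whenever}\quad c<M_{\gamma_\pm}.
\end{equation}

The laws of $X$ and $Y$ differ, since one has polynomial and the other Gaussian
tails. By~\eqref{eq:sandwich},
\[
  0<\DTV\leq u(d_+).
\]
Hence $J_{\gamma_-}$ is not empty, which means that $c<M_{\gamma_-}$. Then
$u(d_+)=\cP_-$ by~\eqref{eq:values}, and part 1 is proved. If also
$c<M_{\gamma_+}$, then~\eqref{eq:values} holds for both signs, and substituting it
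into~\eqref{eq:sandwich} gives part 2. \qed

\end{document}
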